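\documentclass[12pt]{article}
\usepackage{fullpage,amssymb,amsmath}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\ii}{{\rm i}}
\newcommand{\bn}{\widehat{b^2_n}}
\newcommand{\tX}{\widetilde X}
\newcommand{\tY}{\widetilde Y}
\newcommand{\txi}{\widetilde\xi}
\newcommand{\teta}{\widetilde\eta}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\pto}{\stackrel{P}{\to}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Limit laws of variance estimators under second moments\\ in critical branching processes with growing immigration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\small\textbf{Abstract}}\end{center}

\noindent We study least squares estimators of the offspring variance in a critical branching process with growing immigration, assuming only second moments and no regular variation. The estimation error is asymptotically the sum of three independent terms, one of them normal. Outside a degenerate case, this gives a necessary and sufficient condition for asymptotic normality. In the setting of Rahimov and Yanev (2012), we replace the fourth offspring moment by an exact tail condition, cover the immigration regimes left out there, find the stable limits beyond the tail threshold, and reduce the asymptotic variance by weighting.

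\medskip
\noindent\textit{Key Words:} branching processes, non-homogeneous immigration, offspring variance, Lindeberg condition, stable laws.

\noindent\textit{MSC:} Primary 60J80; Secondary 62F12, 60F05.

\section{Introduction}

A renewing cell population gains members through division and through an inflow of new cells, whose intensity may change with time. Yakovlev and Yanev (2006) and Hyrien and Yanev (2010) describe such populations by branching processes with non-homogeneous immigration. When reproduction is critical, the offspring variance is the parameter which measures its randomness. It is also needed for inference on the offspring mean (Rahimov, 2008).

Let $X_{n,i}$ and $\xi_n$, $n,i\ge1$, be mutually independent random variables with values in $\{0,1,\dots\}$, the $X_{n,i}$ being copies of a variable $X$. The generation sizes are
\begin{equation}
Z_0=0,\qquad Z_n=\sum_{i=1}^{Z_{n-1}}X_{n,i}+\xi_n,\quad n\ge1.
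\end{equation}
The moments $\alpha_n:=\E\xi_n$ and $\beta_n^2:=\Var\,\xi_n$ are finite and known. Put $A_n:=\sum_{k=1}^n\alpha_k$, $a_n:=A_{n-1}$ and $B_n^2:=\sum_{k=1}^n\beta_k^2$. Throughout the paper we assume
\begin{equation}\label{off}
\E X=1,\qquad 0<b^2:=\Var\,X<\infty,
\end{equation}
\begin{equation}\label{imm}
A_n/n\to\infty,\qquad A_{2n}=O(A_n),\qquad B_n^2=o(A_n^2).
\end{equation}
In particular, $a_k\asymp A_n$ uniformly in $n/2<k\le n$. Sums and maxima over $k$ extend over $1\le k\le n$ unless stated otherwise.

With $M_k:=Z_k-Z_{k-1}-\alpha_k$, the variables $V_k:=M_k^2-\beta_k^2-b^2Z_{k-1}$ are martingale differences. This leads to the estimators
\begin{equation}\label{est}
\bn:=\frac{\sum_k W_k(M_k^2-\beta_k^2)}{\sum_k W_kZ_{k-1}},
\end{equation}
set equal to zero if the denominator vanishes. We treat two cases together.
\begin{itemize}
\item The conditional least squares estimator (CLSE) has $W_k=Z_{k-1}$. In this case we put $w_k:=a_k$.
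\item A weighted estimator has non-random $W_k=w_k\ge0$ satisfying
\begin{equation}\label{W}
\max_k w_ka_k\Big/\Big(\sum_k w_k^2a_k^2\Big)^{1/2}\to0.
\end{equation}
\end{itemize}
By Eq.~(\ref{imm}), the choice $w_k=a_k$ also satisfies Eq.~(\ref{W}).

For homogeneous immigration, Winnicki (1991) analysed ordinary and weighted least squares estimators of $b^2$ under fourth moments. Ma and Wang (2010) allowed regularly varying offspring tails, and found a rate slower than $n^{1/2}$ when the tail index is below $8/3$. For non-homogeneous immigration, weighted estimators of the offspring mean appear in Rahimov (2009), and deterministic limits of the process itself in Rahimov (2007) and Barczy and Bezd\'any (2026).

The closest result to ours is Theorem~1 of Rahimov and Yanev (2012). Write $\txi_n:=\xi_n-\alpha_n$, $\teta_n:=\txi_n^2-\beta_n^2$ and $\gamma_n^4:=\E\teta_n^2\le\infty$. They prove that the CLSE is asymptotically normal if $\E X^4<\infty$, the sequences $\alpha_n\to\infty$, $\beta_n^2$, $\gamma_n^4$ are finite and regularly varying, $\{\teta_n\}$ satisfies the Lindeberg condition (in the normalized form used in their proof), and
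\begin{equation}\label{RY}
\beta_n^2=o(n\alpha_n)\qquad\mbox{or}\qquad \big[\,\beta_n^2=o(n\alpha_n^2)\ \mbox{ and }\ n\alpha_n\beta_n^2=o(\gamma_n^4)\,\big].
\end{equation}
They also ask about other weights. Their hypotheses imply Eq.~(\ref{imm}).

We describe the limit behaviour of $\bn$ under Eq.~(\ref{off})--(\ref{imm}) alone. We start from the expansion of $V_k$ used by Rahimov and Yanev and replace the generation sizes by constants. We then expose individuals one at a time, conditionally on the immigration, and apply the method of conditional characteristic functions (Jakubowski, 1986).

Let $\tX:=X-1$ and $\tY:=\tX^2-b^2$, with the same notation for $X_{k,i}$, and let $m_k:=\lfloor a_k\rfloor$. Define
\[
D_n:=\sum_kw_ka_k,\qquad g_n^2:=\sum_kw_k^2\big(2b^4a_k^2+4b^2a_k\beta_k^2\big),
\]
\[
F_n:=\sum_kw_k\sum_{i=1}^{m_k}\tY_{k,i},\qquad I_n:=\sum_kw_k\teta_k .
\]
The sums $F_n$ and $I_n$ are independent, and each has independent centered terms. To measure their size, put $\phi(x):=\min(x^2,|x|)$ and
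\[
\nu_n(dx):=\sum_k\Big(m_kP(w_k\tY\in dx)+P(w_k\teta_k\in dx)\Big),\qquad
\Lambda_n(c):=\frac{g_n^2}{c^2}+\int\phi\Big(\frac xc\Big)\nu_n(dx).
\]
For large $n$, $\Lambda_n$ decreases continuously and strictly from $\infty$ to $0$. Let $\kappa_n$ be the root of $\Lambda_n(\kappa_n)=1$. This is a version of the $K$-function of Klass (1976).

\medskip
\noindent{\bf Theorem 1}\ Let $c_n>0$ satisfy $\Lambda_n(c_n)=O(1)$; any $c_n\ge\kappa_n$ will do. Then $D_n(\bn-b^2)/c_n$ is tight and, for every real $t$,
\begin{equation}\label{main}
\E\exp\Big(\ii t\,\frac{D_n(\bn-b^2)}{c_n}\Big)-\exp\Big(-\frac{t^2g_n^2}{2c_n^2}\Big)\,\E e^{\ii tF_n/c_n}\,\E e^{\ii tI_n/c_n}\to0 .
\end{equation}

Thus the normalized error has the same limit laws as $(g_nN+F_n+I_n)/c_n$ along every subsequence, where $N$ is an independent standard normal variable. To decide when the limit is normal, consider the conditions
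\begin{equation}\label{L}
\int_{|x|>\varepsilon\kappa_n}|x|\,\nu_n(dx)=o(\kappa_n)\quad\mbox{for every }\varepsilon>0,
\end{equation}
\begin{equation}\label{N}
\max_kw_k\beta_k^2=O(\kappa_n).
\end{equation}
The second only excludes a degeneracy. Since $\E|\zeta|\le(\E\phi(\zeta))^{1/2}+\E\phi(\zeta)$, we always have $\max_kw_k\E|\teta_k|\le2\kappa_n$. So Eq.~(\ref{N}) holds whenever $\beta_k^2=O(\E|\teta_k|)$. This is the case unless the laws of $\txi_k/\beta_k$ have the symmetric law on $\{-1,1\}$ as a weak limit point.

\medskip
\noindent{\bf Theorem 2}\ (i) If Eq.~(\ref{L}) holds, then $D_n(\bn-b^2)/\kappa_n\dto N$.

(ii) Conversely, let $D_n(\bn-b^2)/s_n\dto N$ for some constants $s_n>0$. Assume either Eq.~(\ref{N}) or
\begin{equation}\label{N2}
\sum_kw_k^2\gamma_k^4=O(s_n^2)\quad\mbox{and}\quad\max_kw_k^2\gamma_k^4=o(s_n^2).
\end{equation}
Then Eq.~(\ref{L}) holds and $s_n\sim\kappa_n$.

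(iii) Assume Eq.~(\ref{L}) and $\max_kw_k^2a_k\beta_k^2=o(\kappa_n^2)$; the latter follows from Eq.~(\ref{W}) and (\ref{N}). With $\widehat V_k:=M_k^2-\beta_k^2-\bn Z_{k-1}$,
\begin{equation}\label{stud}
\frac{\sum_kW_kZ_{k-1}}{\big(\sum_kW_k^2\widehat V_k^2\big)^{1/2}}\,\big(\bn-b^2\big)\dto N .
\end{equation}

In the three corollaries below, $\alpha_n$, $\beta_n^2$, $\gamma_n^4$ are finite and regularly varying with exponents $\alpha,\beta,\gamma\ge0$. We assume there that $\alpha_n\to\infty$ and $\beta_n^2=o(n\alpha_n^2)$, but not Eq.~(\ref{RY}). Put $H_n^2:=n(A_n^2+A_n\beta_n^2+\gamma_n^4)$ and
\[
v_n:=\frac{(2\alpha+3)^2}{n}\left(\frac{2b^4}{4\alpha+5}+\frac{4b^2}{3\alpha+\beta+4}\,\frac{\beta_n^2}{A_n}+\frac1{2\alpha+\gamma+3}\,\frac{\gamma_n^4}{A_n^2}\right).
\]

\noindent{\bf Corollary 1}\ The CLSE satisfies $(\bn-b^2)/\sqrt{v_n}\dto N$ if and only if
\begin{equation}\label{C1}
\sum_k\E\big(\teta_k^2;\,|\teta_k|>\varepsilon H_n\big)=o(H_n^2)\quad\mbox{for every }\varepsilon>0
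\end{equation}
and
\begin{equation}\label{C2}
nA_n\,\E\big(X^2;\,X^2>H_n\big)=o(H_n).
\end{equation}
In that case Eq.~(\ref{stud}) holds too.

\medskip
Under the hypotheses of Rahimov and Yanev, both conditions hold and the middle term of $v_n$ is negligible, which gives their theorem. Since $H_n^{4/3}\ge nA_n$ for large $n$, the moment $\E X^{8/3}<\infty$ always suffices for Eq.~(\ref{C2}). If $\alpha_n\asymp n^\alpha$ and $\beta_n^2+\gamma_n^2=O(A_n)$, then $H_n\asymp n^{\alpha+3/2}$ and $nA_n\asymp n^{\alpha+2}$, so Eq.~(\ref{C2}) is equivalent to
\begin{equation}\label{q}
P(X>x)=o(x^{-q}),\qquad q:=\frac{4(\alpha+2)}{2\alpha+3}.
\end{equation}
The exponent $q$ decreases from $8/3$ to $2$ as $\alpha$ grows.

\medskip
\noindent{\bf Corollary 2}\ Assume Eq.~(\ref{C1}), and let $P(X^2>y)$ be regularly varying with exponent $-p$, $1<p<2$. Choose $\ell_n$ with $nA_nP(X^2>\ell_n)\to1$ and put
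\[
r_n:=\frac{2\alpha+3}{((\alpha+1)(p+1)+1)^{1/p}}\,\frac{\ell_n}{nA_n}.
\]
If $\sqrt{v_n}/(\sqrt{v_n}+r_n)\to\lambda$, then the CLSE satisfies
\[
\frac{\bn-b^2}{\sqrt{v_n}+r_n}\dto\lambda N+(1-\lambda)S_p .
\]
Here $S_p$ is independent of $N$ and $p$-stable, with $\log\E e^{\ii tS_p}=\int_0^\infty(e^{\ii tx}-1-\ii tx)\,px^{-p-1}dx$.

\medskip
\noindent{\bf Corollary 3}\ Assume $\beta_n^2+\gamma_n^2=o(A_n)$ and Eq.~(\ref{C2}). With the weights $W_k=1/a_k$ (zero if $a_k=0$),
\[
n^{1/2}\big(\bn-b^2\big)\dto N(0,2b^4).
\]

The asymptotic variance of the CLSE in this regime is larger by the factor $(2\alpha+3)^2/(4\alpha+5)\ge9/5$. No weights give a smaller variance in Theorem~2(i), because $\kappa_n^2/D_n^2\ge g_n^2/D_n^2\ge2b^4/n$ by the Cauchy--Schwarz inequality.

\medskip
\noindent{\bf Example 1 (Poisson immigration)}\ Let $\alpha_n\sim n^\alpha$, $\alpha>0$. Then $\gamma_n^4=\alpha_n+2\alpha_n^2$ and Eq.~(\ref{C1}) holds, so the normal limit of Corollary~1 is equivalent to Eq.~(\ref{q}). If $P(X>x)\sim Cx^{-r}$ with $2<r<q$, the CLSE has rate $n^{(\alpha+2)(1-2/r)}$ and an $r/2$-stable limit. If $r=q$, the rate is $n^{1/2}$ and both components of Corollary~2 are present.

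\medskip
\noindent{\bf Example 2 (geometric immigration)}\ Let $\xi_n$ be geometric with mean $n$. Then $\beta_n^2\sim n^2$ and $\gamma_n^4\sim8n^4$, so both alternatives in Eq.~(\ref{RY}) fail. Since $\E\teta_n^4=O(n^8)$, Eq.~(\ref{C1}) holds. For the CLSE we obtain
\[
n^{1/2}\big(\bn-b^2\big)\dto N\Big(0,\tfrac{50}9\big(b^4+4b^2+16\big)\Big)
\]
if and only if $P(X>x)=o(x^{-12/5})$.

\medskip
\noindent{\bf Example 3 (irregular immigration)}\ Let $B_n^2=o(n^{1/2}A_n)$ and $\E X^{8/3}<\infty$. The means $\alpha_n$ may oscillate and $\gamma_n$ may be infinite. For the CLSE, $g_n^2\sim2b^4\sum_ka_k^4\asymp nA_n^4$. Use $\phi(x)\le|x|^{4/3}$ for the offspring terms and $\phi(x)\le|x|$ for the immigration terms. This gives $\int\phi(x/g_n)\nu_n(dx)\to0$, so Theorem~2(i) applies with $\kappa_n\sim g_n$.

\section{Preliminaries}

Let $\Im_k$ be generated by all $X_{j,i}$ and $\xi_j$ with $j\le k$. We write $\chi(\cdot)$ for an indicator. Constants $C$ and sequences $\varepsilon_k\to0$ do not depend on $n$ and may change between lines. For $s\ge0$,
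\begin{equation}\label{phi}
\min(s,s^2)\phi(x)\le\phi(sx)\le\max(s,s^2)\phi(x),\qquad \phi(x+y)\le4\phi(x)+4\phi(y).
\end{equation}
In particular, $\Lambda_n(c)$ lies between $\kappa_n/c$ and $(\kappa_n/c)^2$. Hence $\Lambda_n(c_n)\to1$ if and only if $c_n\sim\kappa_n$.

\medskip
\noindent{\bf Lemma 1}\ For finitely many martingale differences $\zeta_j$, we have $\E\phi(\sum_j\zeta_j)\le4\sum_j\E\phi(\zeta_j)$.

\noindent{\bf Proof.} Write the sum as $x+y$, where $x$ and $y$ are the compensated sums of $\zeta_j\chi(|\zeta_j|\le1)$ and $\zeta_j\chi(|\zeta_j|>1)$. Then $\E x^2\le\sum_j\E(\zeta_j^2;|\zeta_j|\le1)$ and $\E|y|\le2\sum_j\E(|\zeta_j|;|\zeta_j|>1)$. Now use $\phi(x+y)\le4x^2+2|y|$. \eop

The next lemma is a form of the classical normal convergence criterion, together with Raikov's statement on sums of squares.

\medskip
\noindent{\bf Lemma 2}\ For each $n$, let $\zeta_{n,j}$ be finitely many independent centered variables, with $\sum_j\E\phi(\zeta_{n,j})=O(1)$ and $\max_j\E|\zeta_{n,j}|\to0$. Let $\sigma\ge0$. Then $\sum_j\zeta_{n,j}\dto\sigma N$ if and only if, for every $\varepsilon>0$,
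\begin{equation}\label{crit}
\sum_jP(|\zeta_{n,j}|>\varepsilon)\to0,\quad \sum_j\E(\zeta_{n,j};|\zeta_{n,j}|>1)\to0,\quad \sum_j\E(\zeta_{n,j}^2;|\zeta_{n,j}|\le1)\to\sigma^2 .
\end{equation}
In that case $\sum_j\zeta_{n,j}^2\pto\sigma^2$.

\noindent{\bf Proof.} Put $e_{n,j}:=\E(\zeta_{n,j};|\zeta_{n,j}|\le1)=-\E(\zeta_{n,j};|\zeta_{n,j}|>1)$. The criterion for null arrays (Kallenberg, 2002: Theorem 5.15) is Eq.~(\ref{crit}) with $\sum_je_{n,j}^2$ subtracted from the last sum. Here $\sum_je_{n,j}^2\le\max_j\E|\zeta_{n,j}|\sum_j\E\phi(\zeta_{n,j})\to0$, which proves the equivalence.

Under Eq.~(\ref{crit}), the sum $\sum_j\zeta_{n,j}^2\chi(|\zeta_{n,j}|\le\varepsilon)$ equals $\sum_j\zeta_{n,j}^2$ with probability tending to one. Its mean tends to $\sigma^2$ and its variance is at most $\varepsilon^2\sigma^2+o(1)$. Let $\varepsilon\to0$. \eop

The martingale $Z_n-A_n=\sum_kM_k$ has variance
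\begin{equation}\label{var}
\Var\,Z_n=b^2\sum_ka_k+B_n^2\le b^2nA_n+B_n^2=o(A_n^2).
\end{equation}
Therefore, for large $k$,
\begin{equation}\label{mom}
\E(Z_{k-1}-a_k)^2\le\varepsilon_ka_k^2,\qquad \E|Z_{k-1}-m_k|\le\varepsilon_km_k,\qquad \E|Z_{k-1}^2-m_k^2|\le\varepsilon_ka_k^2 .
\end{equation}

For an integer $z\ge0$ put
\[
R_k(z):=\sum_{i\le z}\tX_{k,i},\qquad T_k(z):=2\sum_{i<j\le z}\tX_{k,i}\tX_{k,j},\qquad U_k(z):=\sum_{i\le z}\tY_{k,i},
\]
\begin{equation}\label{exp}
V_k(z):=T_k(z)+2\txi_kR_k(z)+U_k(z)+\teta_k .
\end{equation}
Then $V_k=V_k(Z_{k-1})$, as in Rahimov and Yanev (2012). Each of the four terms in Eq.~(\ref{exp}) is centered and independent of $\Im_{k-1}$. By orthogonality,
\begin{equation}\label{orth}
\E\big(T_k(z)-T_k(m)\big)^2\le2b^4|z^2-m^2|,\qquad \E\big(R_k(z)-R_k(m)\big)^2=b^2|z-m| .
\end{equation}

For the rest of this section fix $c_n$ with $\Lambda_n(c_n)=O(1)$. Then $g_n=O(c_n)$, and Eq.~(\ref{W}) gives
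\[
c_n\to\infty,\qquad D_n\to\infty,\qquad \delta_n:=\max_kw_ka_k/c_n\to0 .
\]
Write $\Lambda_n(c_n)=\sum_kp_{n,k}$, where
\[
p_{n,k}:=w_k^2(2b^4a_k^2+4b^2a_k\beta_k^2)/c_n^2+m_k\E\phi(w_k\tY/c_n)+\E\phi(w_k\teta_k/c_n).
\]
Since $p_{n,k}\to0$ for fixed $k$, the Toeplitz lemma gives
\begin{equation}\label{toe}
\sum_k\varepsilon_kp_{n,k}\to0 .
\end{equation}
When we use Eq.~(\ref{toe}), bounds for large $k$ suffice, because each term with fixed $k$ vanishes as $c_n\to\infty$. Lemma~1 and Eq.~(\ref{phi}) and (\ref{orth}) also give
\begin{equation}\label{tight}
\sum_k\E\phi\big(w_kV_k(m_k)/c_n\big)\le C\Lambda_n(c_n)=O(1).
\end{equation}

We first replace the generation sizes by constants.

\medskip
\noindent{\bf Proposition 1}\ There are $\{\Im_k\}$-martingale differences $\Delta_{n,k}$ with $\sum_k\E\phi(\Delta_{n,k})\to0$ such that, with probability tending to one,
\[
W_kV_k=w_kV_k(m_k)+c_n\Delta_{n,k}\quad\mbox{for all }k\le n .
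\]

\noindent{\bf Proof.} Put $\Delta'_{n,k}:=w_k(V_k(Z_{k-1})-V_k(m_k))/c_n$. Condition on $\Im_{k-1}$, and apply Eq.~(\ref{orth}) to $T_k$ and $R_k$, and Lemma~1 to $U_k$. This gives
\[
\E\phi(\Delta'_{n,k})\le C\frac{w_k^2}{c_n^2}\E|Z_{k-1}^2-m_k^2|+C\Big(\frac{w_k^2\beta_k^2}{c_n^2}+\E\phi\Big(\frac{w_k\tY}{c_n}\Big)\Big)\E|Z_{k-1}-m_k| .
\]
By Eq.~(\ref{mom}) this is at most $\varepsilon_kp_{n,k}$ for large $k$. Eq.~(\ref{toe}) settles the case $W_k=w_k$.

For the CLSE we must also handle $(Z_{k-1}-a_k)V_k$. Put $x_n:=c_n^{2/5}$. We claim that
\begin{equation}\label{xn}
nA_n=o(x_n^2),\qquad B_n^2=o(x_n^2).
\end{equation}
The first relation follows from $nA_n^4=O(g_n^2)=O(x_n^5)$ and $A_n/n\to\infty$. For the second, fix $K>0$ and let $j$ be the largest index not exceeding $n$ with $a_j\le Kx_n$. Then $j\to\infty$ and $A_j=O(a_j)$, so $B_j^2=o(x_n^2)$. Moreover,
\[
\sum_{j<k\le n}\beta_k^2\le(Kx_n)^{-3}\sum_ka_k^3\beta_k^2\le CK^{-3}x_n^2 .
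\]
Letting $K\to\infty$ proves Eq.~(\ref{xn}).

Put $d_k:=Z_{k-1}-a_k$ and $J_k:=\chi(|d_k|\le\min(A_n,x_n))$. By Eq.~(\ref{var}), Eq.~(\ref{xn}) and Doob's inequality, all $J_k$, $k\le n$, equal one with probability tending to one. We take $\Delta_{n,k}:=\Delta'_{n,k}+J_kd_kV_k/c_n$ and bound the four terms of Eq.~(\ref{exp}) in turn. When $J_k=1$, we have $Z_{k-1}\le2A_n$ and $Z_{k-1}\le a_k+|d_k|$.

The first term satisfies
\[
c_n^{-2}\sum_k\E\big(J_kd_kT_k(Z_{k-1})\big)^2\le8b^4c_n^{-2}A_n^2\,n\Var\,Z_n=o(nA_n^4/c_n^2)\to0 .
\]
For the second, Eq.~(\ref{mom}), (\ref{toe}) and (\ref{xn}) give
\[
c_n^{-2}\sum_k\E\big(J_kd_k\txi_kR_k(Z_{k-1})\big)^2\le\frac{b^2}{c_n^2}\sum_k\beta_k^2\big(a_k\E d_k^2+x_n^3\big)=o(1)+\frac{b^2B_n^2}{x_n^2}\to0 .
\]
For the third, use Lemma~1 conditionally on $\Im_{k-1}$, and Eq.~(\ref{phi}) with $s=|d_k|/A_n\le1$:
\[
\sum_k\E\phi\Big(\frac{J_kd_kU_k(Z_{k-1})}{c_n}\Big)\le8\sum_k\E|d_k|\;\E\phi\Big(\frac{A_n\tY}{c_n}\Big)=o(nA_n)\,\E\phi\Big(\frac{A_n\tY}{c_n}\Big).
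\]
This tends to zero, since $nA_n\E\phi(A_n\tY/c_n)\le C\sum_{n/2<k\le n}p_{n,k}=O(1)$. Finally, for large $k$,
\[
\E\phi\Big(\frac{d_k\teta_k}{c_n}\Big)\le\E\Big(\frac{|d_k|}{a_k}+\frac{d_k^2}{a_k^2}\Big)\,\E\phi\Big(\frac{a_k\teta_k}{c_n}\Big)\le\varepsilon_kp_{n,k},
\]
and Eq.~(\ref{toe}) applies. \eop

The terms of Eq.~(\ref{exp}) are built from the same variables. The next proposition shows that they nevertheless separate in the limit.

\medskip
\noindent{\bf Proposition 2}\ Let $L_n:=c_n^{-1}\sum_kw_kV_k(m_k)$. For every real $t$,
\[
\E e^{\ii tL_n}-e^{-t^2g_n^2/(2c_n^2)}\,\E e^{\ii tF_n/c_n}\,\E e^{\ii tI_n/c_n}\to0 .
\]

\noindent{\bf Proof.} Number the pairs $(k,i)$, $k\le n$, $1\le i\le m_k$, lexicographically by $j=1,\dots,m$. For $j=(k,i)$ put
\[
h_j:=\frac{2w_k}{c_n}\big(R_k(i-1)+\txi_k\big),\qquad u_j:=\frac{w_k}{c_n},\qquad \zeta_j:=h_j\tX_{k,i}+u_j\tY_{k,i}.
\]
Then $L_n=I_n/c_n+\sum_j\zeta_j$. Let $\mathcal G_j$ be generated by $\xi_1,\dots,\xi_n$ and the first $j$ offspring variables. Then $I_n$ is $\mathcal G_0$-measurable, $h_j$ is $\mathcal G_{j-1}$-measurable, and
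\[
\E(e^{\ii t\zeta_j}\mid\mathcal G_{j-1})=f(h_j,u_j),\qquad f(h,u):=\E e^{\ii t(h\tX+u\tY)} .
\]

\smallskip
{\it Step 1.} We show that
\begin{equation}\label{step1}
\sum_ju_j^2\to0,\qquad \max_j|h_j|\pto0,\qquad b^2\sum_jh_j^2-\frac{g_n^2}{c_n^2}\pto0 .
\end{equation}
In this step, sums over $k$ are restricted to $m_k\ge1$. By Doob's inequality, both $\sum_ju_j^2$ and $\E\max_jh_j^2$ are at most
\[
Cc_n^{-2}\sum_kw_k^2(m_k+\beta_k^2)\le C\sum_kp_{n,k}/a_k\to0 .
\]
Next, put $G_k:=m_k^{-2}\sum_{i<m_k}R_k(i)^2$. Then
\begin{equation}\label{hh}
b^2\sum_jh_j^2=\frac{4b^2}{c_n^2}\sum_kw_k^2\Big(m_k^2G_k+2\txi_k\sum_{i<m_k}R_k(i)+m_k\teta_k+m_k\beta_k^2\Big).
\end{equation}
Its mean is $c_n^{-2}\sum_kw_k^2(2b^4m_k(m_k-1)+4b^2m_k\beta_k^2)$, which is $g_n^2/c_n^2+o(1)$ by Eq.~(\ref{toe}). It remains to bound the fluctuations of the three random terms, each of which is a sum of independent variables.

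The variables $R_1(i)^2/i$ converge in distribution to $b^2N^2$ and have mean $b^2$, so they are uniformly integrable. By convexity, so are the $G_k$. Hence $\sup_k\E\phi(s(G_k-\E G_k))=o(s)$ as $s\downarrow0$. The coefficients $w_k^2m_k^2/c_n^2$ are at most $\delta_n^2$ and have a bounded sum. By Lemma~1, the first term in Eq.~(\ref{hh}) differs from its mean by $o_P(1)$.

The second term is centered, with variance at most $Cc_n^{-4}\sum_kw_k^4a_k^3\beta_k^2\le C\delta_n^2\Lambda_n(c_n)\to0$. For the third, $\sum_k\E\phi(w_k^2m_k\teta_k/c_n^2)\le\delta_n\Lambda_n(c_n)\to0$ for large $n$, and Lemma~1 applies. This proves Eq.~(\ref{step1}).

\smallskip
{\it Step 2.} We evaluate $\prod_jf(h_j,u_j)$. Write
\[
f(h,u)-1=\big(f(h,0)-1\big)+\big(f(0,u)-1\big)+\rho(h,u),\qquad \rho(h,u):=\E\big(e^{\ii th\tX}-1\big)\big(e^{\ii tu\tY}-1\big).
\]
Here $f(h,0)-1=-t^2b^2h^2/2+o(h^2)$ as $h\to0$, and $|f(0,u)-1|\le C\E\phi(u\tY)$ because $\E\tY=0$. Also $\sum_j\E\phi(u_j\tY)\le\Lambda_n(c_n)$.

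Split the expectation defining $\rho$ according to whether $|\tX|\le K$. On $\{|\tX|>K\}$ use the Cauchy--Schwarz inequality and $|e^{\ii tx}-1|^2\le C\phi(x)$. We get
\[
|\rho(h,u)|\le C_K|h|u+C|h|\big(\E(\tX^2;|\tX|>K)\,\E\phi(u\tY)\big)^{1/2},
\]
where $C$ does not depend on $K$. Therefore
\[
\sum_j|\rho(h_j,u_j)|\le\Big(\sum_jh_j^2\Big)^{1/2}\Big[C_K\Big(\sum_ju_j^2\Big)^{1/2}+C\big(\E(\tX^2;|\tX|>K)\Lambda_n(c_n)\big)^{1/2}\Big].
\]
Let $n\to\infty$ and then $K\to\infty$. By Eq.~(\ref{step1}), $\sum_j|\rho(h_j,u_j)|\pto0$.

It follows that $\sum_j|f(h_j,u_j)-1|=O_P(1)$. By the continuity of $f$, $\max_j|f(h_j,u_j)-1|\pto0$. For complex $z_j$ with $|z_j|\le1$ we have $|\prod_jz_j-\exp\sum_j(z_j-1)|\le\sum_j|z_j-1|^2$. Consequently,
\begin{equation}\label{prod}
\prod_jf(h_j,u_j)-\varphi_n\pto0,\qquad \varphi_n:=\exp\Big(-\frac{t^2g_n^2}{2c_n^2}+\sum_j\big(f(0,u_j)-1\big)\Big).
\end{equation}
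The same inequality gives $\varphi_n=e^{-t^2g_n^2/(2c_n^2)}\E e^{\ii tF_n/c_n}+o(1)$. The exponent of $\varphi_n$ is bounded, so $|\varphi_n|\ge2\delta$ for some $\delta\in(0,1/2]$ and all $n$.

\smallskip
{\it Step 3.} Let $\Pi_j:=\prod_{l\le j}f(h_l,u_l)$, and let $\tau$ be the last $j\in\{0,\dots,m\}$ with $|\Pi_j|\ge\delta$. Since $|\Pi_j|$ is non-increasing, $\{\tau\ge j\}=\{|\Pi_j|\ge\delta\}\in\mathcal G_{j-1}$. Hence
\[
\mathcal E_j:=\exp\Big(\ii t\sum_{l\le j\wedge\tau}\zeta_l\Big)\Big/\Pi_{j\wedge\tau}
\]
is a $\{\mathcal G_j\}$-martingale, bounded by $1/\delta$, with $\mathcal E_0=1$. In particular, $\E(e^{\ii tI_n/c_n}\mathcal E_m)=\E e^{\ii tI_n/c_n}$.

By Eq.~(\ref{prod}), $P(\tau=m)\to1$ and $\varphi_n\mathcal E_m-\exp(\ii t\sum_j\zeta_j)\pto0$. This difference is bounded, so $\E e^{\ii tL_n}-\varphi_n\E e^{\ii tI_n/c_n}\to0$. \eop

\section{Proofs of Theorems 1 and 2}

\noindent{\bf Proof of Theorem 1.} In both cases, Eq.~(\ref{mom}) gives $\E|W_kZ_{k-1}-w_ka_k|\le\varepsilon_kw_ka_k$ for large $k$. Since $D_n\to\infty$,
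\begin{equation}\label{den}
D_n^{-1}\sum_kW_kZ_{k-1}\pto1 .
\end{equation}
Proposition~1 and Lemma~1 give $c_n^{-1}\sum_kW_kV_k=L_n+o_P(1)$. The sequence $L_n$ is tight by Eq.~(\ref{tight}) and Lemma~1. When the denominator in Eq.~(\ref{est}) is positive, $\bn-b^2=\sum_kW_kV_k/\sum_kW_kZ_{k-1}$. Hence
\begin{equation}\label{equiv}
D_n\big(\bn-b^2\big)/c_n=L_n+o_P(1),
\end{equation}
and Proposition~2 yields Eq.~(\ref{main}). \eop

\noindent{\bf Proof of Theorem 2.} In parts (i) and (ii), $\zeta_{n,j}$ denote the individual terms $w_k\tY_{k,i}/c_n$ and $w_k\teta_k/c_n$ of the sum $\Sigma_n:=(F_n+I_n)/c_n$. It is enough to prove each assertion along a further subsequence of an arbitrary subsequence. So we may assume that $g_n/c_n\to\mu$.

\smallskip
(i) Take $c_n=\kappa_n$. Eq.~(\ref{L}) implies $\max_j\E|\zeta_{n,j}|\to0$ and the first two relations in Eq.~(\ref{crit}). Together with $\Lambda_n(\kappa_n)=1$, it gives the third with $\sigma^2=1-\mu^2$. Apply Lemma~2 and Theorem~1.

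\smallskip
(ii) Take $c_n=\max(s_n,\kappa_n)$, so that $\sum_j\E\phi(\zeta_{n,j})\le1$, and assume also $s_n/c_n\to\lambda$. By Theorem~1, $\E e^{\ii t\Sigma_n}\to e^{-t^2(\lambda^2-\mu^2)/2}$. Thus $\lambda\ge\mu$ and $\Sigma_n\dto N(0,\lambda^2-\mu^2)$. Writing $\zeta^-:=\max(-\zeta,0)$, we claim that
\begin{equation}\label{two}
\sum_j\E(\zeta_{n,j}^-)^2=O(1),\qquad \max_j\E|\zeta_{n,j}|\to0 .
\end{equation}
Each offspring term is at least $-b^2\delta_n$ and has absolute mean at most $2b^2\delta_n$. So Eq.~(\ref{two}) is immediate under Eq.~(\ref{N2}).

Under Eq.~(\ref{N}), all $\zeta_{n,j}\ge-K$ for some $K\ge1$. Then $(\zeta_{n,j}^-)^2\le K\phi(\zeta_{n,j})$, which gives the first relation. For the second, note that $\sum_j\E(\zeta_{n,j};\zeta_{n,j}\le1)\ge-1$, whence
\[
\Sigma_n\ge\sum_j\Big(\zeta_{n,j}\chi(\zeta_{n,j}\le1)-\E(\zeta_{n,j};\zeta_{n,j}\le1)\Big)-1 .
\]
So $\Sigma_n^-$ is bounded in $L^2$. As $\Sigma_n$ and its limit are centered, $\E|\Sigma_n|=2\E\Sigma_n^-$ converges to the absolute mean of the limit. Thus $\Sigma_n$ is uniformly integrable. For any indices $j(n)$, the same is true of $\zeta_{n,j(n)}=\E(\Sigma_n\mid\zeta_{n,j(n)})$.

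The difference $\Sigma_n-\zeta_{n,j(n)}$ is tight and independent of $\zeta_{n,j(n)}$. Therefore every subsequential limit law of $\zeta_{n,j(n)}$ is a convolution factor of a normal law. By Cram\'er's theorem (Feller, 1971: XV.8), such a factor is normal or degenerate. Being centered and bounded below, it is the point mass at zero. Uniform integrability gives $\E|\zeta_{n,j(n)}|\to0$, and Eq.~(\ref{two}) is proved.

Lemma~2 now gives Eq.~(\ref{crit}) with $\sigma^2=\lambda^2-\mu^2$. By the Cauchy--Schwarz inequality,
\[
\sum_j\E(\zeta_{n,j}^-;|\zeta_{n,j}|>1)\le\Big(\sum_j\E(\zeta_{n,j}^-)^2\sum_jP(|\zeta_{n,j}|>1)\Big)^{1/2}\to0 .
\]
Combining this with Eq.~(\ref{crit}), we obtain
\[
\sum_j\E(|\zeta_{n,j}|;|\zeta_{n,j}|>\varepsilon)\to0\quad\mbox{for every }\varepsilon>0,\qquad \Lambda_n(c_n)\to\lambda^2 .
\]
If $\lambda<1$, then eventually $c_n=\kappa_n$ and $\Lambda_n(c_n)=1$, a contradiction. So $\lambda=1$, $s_n\sim c_n\sim\kappa_n$, and Eq.~(\ref{L}) holds.

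\smallskip
(iii) Take $c_n=\kappa_n$ and apply Lemma~2 to the variables $w_kV_k(m_k)/\kappa_n$. Their sum $L_n$ tends in distribution to $N$, by part (i) and Eq.~(\ref{equiv}). They satisfy Eq.~(\ref{tight}). Since $T_k(z)+U_k(z)=R_k(z)^2-b^2z$, our assumptions give
\[
\max_kw_k\E|V_k(m_k)|\le\max_kw_k\big(2b^2a_k+2b\,a_k^{1/2}\beta_k+\E|\teta_k|\big)=o(\kappa_n).
\]
Hence $\kappa_n^{-2}\sum_kw_k^2V_k(m_k)^2\pto1$. In Proposition~1, $\sum_k\phi(\Delta_{n,k})\pto0$ implies $\sum_k\Delta_{n,k}^2\pto0$. So $\kappa_n^{-2}\sum_kW_k^2V_k^2\pto1$.

Next, $\sum_kW_k^2Z_{k-1}^2=o_P(D_n^2)$. For non-random weights, its mean is at most $C\sum_kw_k^2a_k^2\le CD_n\max_kw_ka_k=o(D_n^2)$. For the CLSE, it is at most $\max_kZ_{k-1}^2\sum_kZ_{k-1}^2=O_P(A_n^2D_n)$, while $D_n\asymp nA_n^2$. Consequently,
\[
\sum_kW_k^2(\widehat V_k-V_k)^2=\big(\bn-b^2\big)^2\sum_kW_k^2Z_{k-1}^2=o_P(\kappa_n^2).
\]
Thus $\kappa_n^{-2}\sum_kW_k^2\widehat V_k^2\pto1$, and Eq.~(\ref{stud}) follows from part (i) and Eq.~(\ref{den}). \eop

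\section{Proofs of the corollaries}

By Karamata's theorem (Feller, 1971: VIII.9), $A_n\sim n\alpha_n/(\alpha+1)$ and $B_n^2\sim n\beta_n^2/(\beta+1)$, so Eq.~(\ref{imm}) holds. For the CLSE put $s_n^2:=g_n^2+\sum_ka_k^2\gamma_k^4$. The same theorem gives
\[
D_n\sim\frac{nA_n^2}{2\alpha+3},\qquad s_n^2\sim v_nD_n^2\asymp A_n^2H_n^2 .
\]
The largest terms of $\sum_ka_k^2\gamma_k^4$ and of $\sum_ka_k^3\beta_k^2$ are $O(s_n^2/n)$. In particular, Eq.~(\ref{N2}) holds.

\medskip
\noindent{\bf Proof of Corollary 1.} We first restate the two conditions. Eq.~(\ref{C1}) is equivalent to
\begin{equation}\label{C1w}
\sum_k\E\big(a_k^2\teta_k^2;\,a_k|\teta_k|>\varepsilon s_n\big)=o(s_n^2)\quad\mbox{for every }\varepsilon>0 .
\end{equation}
One direction follows from $a_k\le A_n$. For the other, fix $\delta\in(0,1)$. Then $a_k\asymp A_n$ for $\delta n<k\le n$, while $\sum_{k\le\delta n}\gamma_k^4\le C\delta H_n^2$ for large $n$, with $C$ independent of $\delta$.

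Put $Q(y):=\E(X^2;X^2>y)$. For large $y$,
\begin{equation}\label{Q}
Q(2y)/2\le\E(|\tY|;|\tY|>y)\le Q(y).
\end{equation}
We claim that Eq.~(\ref{C2}) implies
\begin{equation}\label{C2w}
nA_n\,\E\phi(\tY/H_n)\to0 .
\end{equation}
Let $\omega_n:=nA_nH_n^{-2}\int_0^{H_n}Q(y)\,dy$ and $n':=\lfloor n/2\rfloor$. Since $Q$ is non-increasing,
\[
\int_0^{H_n}Q(y)\,dy\le\int_0^{H_{n'}}Q(y)\,dy+H_nQ(H_{n'}).
\]
The sequence $H_n^2/(nA_n)$ is regularly varying with exponent at least one. So Eq.~(\ref{C2}) gives $\omega_n\le\frac34\omega_{n'}+o(1)$, and hence $\omega_n\to0$. Now Eq.~(\ref{C2w}) follows from Eq.~(\ref{Q}), from $nA_n/H_n^2\to0$, and from the identity
\[
\E\phi(\tY/H)=H^{-2}\int_0^H\E(|\tY|;|\tY|>y)\,dy .
\]

Assume Eq.~(\ref{C1})--(\ref{C2}). By Eq.~(\ref{C2w}), the offspring part of $\Lambda_n(s_n)$ tends to zero. By Eq.~(\ref{C1w}), the rest tends to one. So $\kappa_n\sim s_n$, and the same two relations give Eq.~(\ref{L}). Parts (i) and (iii) of Theorem~2 apply.

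Conversely, assume $(\bn-b^2)/\sqrt{v_n}\dto N$. By Theorem~2(ii), $\kappa_n\sim s_n$ and Eq.~(\ref{L}) holds. Keep only the offspring terms with $k>n/2$ in Eq.~(\ref{L}), and take $\varepsilon$ small. This gives $nA_n\E(|\tY|;|\tY|>H_n/2)=o(H_n)$. By Eq.~(\ref{Q}) we get Eq.~(\ref{C2}), and hence Eq.~(\ref{C2w}).

Write $\zeta_k:=a_k\teta_k/s_n$. The relation $\Lambda_n(s_n)\to1$ now reads $\sum_k\E(\zeta_k^2-\phi(\zeta_k))\to0$, with non-negative terms. Eq.~(\ref{L}) gives $\sum_k\E(\phi(\zeta_k);|\zeta_k|>\varepsilon)\to0$. Adding the two proves Eq.~(\ref{C1w}). \eop

\noindent{\bf Proof of Corollary 2.} Take $c_n:=D_n(\sqrt{v_n}+r_n)$. We have $P(\tY>y)\sim P(X^2>y)$, and Karamata's theorem gives $nA_n\E\phi(\tY/\ell_n)=O(1)$. Since $D_nr_n\asymp A_n\ell_n$, it follows that $\Lambda_n(c_n)=O(1)$.

Let $\Psi(t):=\log\E e^{\ii tS_p}$, so that $\Psi(st)=s^p\Psi(t)$ for $s>0$. The variable $\tY$ is centered and bounded below. By the classical stable limit theorem (Feller, 1971: XVII.5), $nA_n\log\E e^{\ii t\tY/\ell_n}\to\Psi(t)$ locally uniformly in $t$. Hence
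\[
\log\E e^{\ii tF_n/(A_n\ell_n)}=\frac1n\sum_k\frac{m_k}{A_n}\Psi\Big(\frac{ta_k}{A_n}\Big)+o(1)\to\Psi(t)\int_0^1u^{(\alpha+1)(p+1)}du .
\]
This means that $F_n/(D_nr_n)\dto S_p$. By Eq.~(\ref{C1w}) and Lindeberg's theorem, $(g_nN+I_n)/s_n\dto N$. Theorem~1 completes the proof. \eop

\noindent{\bf Proof of Corollary 3.} For $w_k=1/a_k$, Eq.~(\ref{W}) holds, $D_n\sim n$, $g_n^2\sim2b^4n$ and $\sum_kw_k^2\gamma_k^4=o(n)$. Also $H_k\sim a_k\sqrt k$. By Eq.~(\ref{phi}) and (\ref{C2w}), for large $k\le n$,
\[
m_k\E\phi\Big(\frac{\tY}{a_k\sqrt n}\Big)\le\sqrt{\frac kn}\;m_k\E\phi\Big(\frac{\tY}{a_k\sqrt k}\Big)\le\frac{\varepsilon_k}{\sqrt{kn}} .
\]
Summing over $k$ gives $\int\phi(x/\sqrt n)\nu_n(dx)\to0$. So $\kappa_n^2\sim2b^4n$, Eq.~(\ref{L}) holds, and Theorem~2(i) applies. \eop

\section{Conclusion}

Under Eq.~(\ref{off})--(\ref{imm}), the limit theory of the variance estimators reduces to that of two sums of independent variables, one for reproduction and one for immigration. This gives an exact criterion for asymptotic normality, studentized confidence intervals, stable limits and better weights. The necessity part of Theorem~2 uses Eq.~(\ref{N}) or (\ref{N2}), while Corollary~1 needs no such addition. We have not treated the case where $Z_n/A_n$ fails to converge to one in mean square, or the case of unknown $\alpha_n$ and $\beta_n^2$.

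\bigskip
\noindent{\bf REFERENCES}
\begingroup
\parindent=0pt \parskip=4pt

Barczy, M. and Bezd\'any, D. (2026). Functional limit theorems for Galton--Watson processes with inhomogeneous immigration towards a deterministic limit function. arXiv:2610.39771.

Feller, W. (1971). {\it An Introduction to Probability Theory and Its Applications, Vol.~II (2nd Edition).} New York: John Wiley.

Hyrien, O. and Yanev, N.M. (2010). Modelling cell kinetics using branching processes with nonhomogeneous Poisson immigration. {\it Proceedings of the Bulgarian Academy of Sciences, 63}(10): 1405--1414.

Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of random variables. {\it Annals of Probability, 14}(3): 902--915.

Kallenberg, O. (2002). {\it Foundations of Modern Probability (2nd Edition).} New York: Springer.

Klass, M.J. (1976). Toward a universal law of the iterated logarithm, Part I. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete, 36}: 165--178.

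Ma, Ch. and Wang, L. (2010). On estimation of the variances for critical branching processes with immigration. {\it Journal of Applied Probability, 47}: 526--542.

Rahimov, I. (2007). Functional limit theorems for critical processes with immigration. {\it Advances in Applied Probability, 39}: 1054--1069.

Rahimov, I. (2008). Asymptotic distribution of the CLSE in a critical process with immigration. {\it Stochastic Processes and their Applications, 118}: 1892--1908.

Rahimov, I. (2009). Asymptotically normal estimators for the offspring mean in the branching process with immigration. {\it Communications in Statistics -- Theory and Methods, 38}: 13--28.

Rahimov, I. and Yanev, G.P. (2012). Variance estimators in critical branching processes with non-homogeneous immigration. {\it Mathematical Population Studies, 19}(4): 188--199. arXiv:1205.0834.

Winnicki, J. (1991). Estimation of the variances in the branching process with immigration. {\it Probability Theory and Related Fields, 88}: 77--106.

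Yakovlev, A. and Yanev, N.M. (2006). Branching stochastic processes with immigration in analysis of renewing cell populations. {\it Mathematical Biosciences, 203}: 37--63.

\endgroup
\end{document}
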